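\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Esp}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ha}{\widehat\alpha}

\title{Locating changes of long-range dependence or self-similarity without stationarity: the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The jumps of the long-memory or self-similarity exponent of $N$ Gaussian observations are located without assuming that anything else is constant between them. On each segment, from a scale $a$ upwards, the covariance only has to lie within a factor $\kappa$ of that of a fractional Gaussian noise. For jumps of size at least $\delta$, at least $\Delta$ observations apart, an estimator using neither $\kappa$ nor the number of changes has an error of order $x$, where
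\[
\frac1{\log(x/\rho)}+\frac1{\log(\Delta/\rho)}=\frac{\delta}{2\log\kappa},\qquad \rho=\frac{a}{\delta^2}\log\frac{eN}{\Delta}.
\]
A lower bound, proved for $\delta\le1/4$, matches this up to a constant. With $a$ and $\delta$ fixed and $\Delta$ of order $N$, the rate for the rescaled instants is $N$ if $\kappa$ is bounded. It is $N^{(\delta-4\gamma)/(\delta-2\gamma)}$ if $\kappa=N^\gamma$ with $\gamma<\delta/4$, and uniform consistency is impossible for $\gamma\ge\delta/4$. Under the hypotheses of Bardet and Kammoun, the same method reaches the rate $N/a_N$, whatever the spread of the exponents.

\medskip
\noindent{\bf Résumé.} {\bf Localisation des ruptures de longue mémoire ou d'autosimilarité sans stationnarité : la vitesse minimax.}
On localise les sauts de l'exposant d'une série gaussienne dont la covariance, sur chaque segment, n'est comparable à celle d'un bruit gaussien fractionnaire qu'à un facteur $\kappa$ près. L'estimateur ne connaît ni $\kappa$ ni le nombre de ruptures. Son erreur est donnée par une équation explicite, et une borne inférieure du même ordre est établie.

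\section*{Version française abrégée}

Les ruptures de l'exposant de longue mémoire ont surtout été étudiées pour des séries stationnaires par morceaux. Dans un modèle paramétrique, Lavielle et Ludeña \cite{LL} estiment les instants renormalisés à la vitesse $N$. Dans un cadre semi-paramétrique, les vitesses établies pour le contraste d'ondelettes de Bardet et Kammoun \cite{BK,BK2}, puis pour le contraste de Whittle local de Bardet et Guenaizi \cite{BG}, restent en deçà de $N^{2/5}$. Le mouvement brownien fractionnaire est traité dans \cite{BK,Bib,FGB}. D'autres méthodes repèrent un changement de la loi marginale \cite{BWZ}, de la loi d'un processus ergodique \cite{KR} ou d'un spectre évolutif \cite{CP}. Elles ne distinguent pas un saut de l'exposant d'un saut de la variance.

Ici, seul l'exposant est constant par morceaux. On mesure, entre deux échelles, la pente du logarithme de la variance des coefficients d'ondelettes. La comparaison de blocs voisins isole les ruptures, puis une dichotomie affine chacune d'elles. Sous les hypothèses de \cite{BK}, on obtient la vitesse $N/a_N$ (Theorem \ref{th:BK}). Sans stationnarité, on prend la plus grande échelle proportionnelle à la longueur de l'intervalle examiné. L'erreur est alors donnée par (\ref{eq:lens}) (Theorem \ref{th:up}), et cet ordre est minimax (Theorem \ref{th:low}).

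La section \ref{sec:app} traite deux exemples : les séries à longue mémoire dont la dynamique de court terme varie librement, et les mouvements browniens fractionnaires à volatilité variable. Les preuves occupent la section \ref{sec:proofs}.

\section{Assumptions and main results}

A sample $(Y_1,\dots,Y_N)$ is observed. In the applications it is either a time series $X$ or the sequence of its increments. Intervals are sets of integers. The unknowns are a number $m\ge0$, instants $0=k_0^*<k_1^*<\dots<k_{m+1}^*=N$ and exponents $\alpha_0^*,\dots,\alpha_m^*$. Removing $k_1^*,\dots,k_m^*$ from $\{1,\dots,N\}$ leaves $m+1$ segments $T_0,\dots,T_m$. An interval $I\subset T_j$ is called \emph{pure}, and then $\alpha^*(I):=\alpha_j^*$. The segments may depend on each other.

\medskip
\noindent{\bf Assumption C$(\delta,\Delta)$:} $|\alpha_j^*-\alpha_{j-1}^*|\ge\delta>0$ for $1\le j\le m$, and $k_{j+1}^*-k_j^*\ge\Delta$ for $0\le j\le m$.

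\medskip
The estimator depends on a threshold $\theta$, on lengths $\ell_0,2\ell_0,4\ell_0,\dots,h$, and on a slope statistic $\ha(I)$ specified below. A \emph{cell} is an interval $(p\ell,(p+1)\ell]\subset(0,N]$, where $p$ is an integer and $\ell$ is one of these lengths. The longest cells $B_p:=(ph,(p+1)h]$ are the \emph{blocks}.

\begin{itemize}
\item \emph{Step 1.} Let $d_p:=|\ha(B_{p+1})-\ha(B_{p-1})|$. While some remaining index has $d_p>\theta$, select one with the largest $d_p$ and delete all indices within distance $2$ of it. Denote the selected indices by $\widehat p_1<\dots<\widehat p_{\widehat m}$.
\item \emph{Step 2.} Fix $j$. Label a cell $I$ \emph{left} if $\ha(I)$ is closer to $\ha(B_{\widehat p_j-2})$ than to $\ha(B_{\widehat p_j+2})$, and \emph{right} otherwise. Start from $k=\widehat p_jh$. For $\ell=h,h/2,\dots,\ell_0$ in turn, replace $k$ by
\[
\begin{cases}
k-\ell&\text{if $(k-\ell,k]$ is labelled right},\\
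k+\ell&\text{if $(k-\ell,k]$ and $(k,k+\ell]$ are both labelled left},\\
k&\text{otherwise}.
\end{cases}
\]
The final value is $\widehat k_j$.
\end{itemize}
Undefined quantities may be given any value. Put $\Err:=\max_j|\widehat k_j-k_j^*|$ if $\widehat m=m$, and $\Err:=\infty$ otherwise. Thus $\Err=O_P(N/v_N)$ means that $m$ is recovered with probability tending to one and that the instants $k_j^*/N$ are estimated at the rate $v_N$.

Consider first the setting of \cite{BK}. The data are jointly Gaussian, $m$ and the exponents are fixed, consecutive exponents differ, and $k_j^*=[N\tau_j^*]$ with $0<\tau_1^*<\dots<\tau_m^*<1$. Let $S_I(b)$ be the empirical variance of the wavelet coefficients of scale $b$ over $I$, which is a quadratic form in the data. Let $0<r_1<r_2$, and let $(a_N)$ be bounded away from zero. Relation (1) of \cite{BK} is a central limit theorem for $\log S_I$. Only the following consequence is needed.

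\medskip
\noindent{\bf Assumption T:} There are $\beta_j^*>0$ such that, for $i=1,2$ and all intervals $I_N\subset T_j$ with $|I_N|/a_N\to\infty$, the sequence $\sqrt{|I_N|/a_N}\,\big(\log S_{I_N}(r_ia_N)-\log\beta_j^*-\alpha_j^*\log(r_ia_N)\big)$ is tight.

\begin{theorem}\label{th:BK}
In this setting, let Assumption T hold and let $a_N/N\to0$. Take
\[
\ha(I)=\frac{\log S_I(r_2a_N)-\log S_I(r_1a_N)}{\log(r_2/r_1)},\qquad \ell_0=\lceil a_N\rceil,\qquad\theta=(a_N/N)^{1/12},
\]
and let $h$ be the largest $2^i\ell_0\le N^{2/3}a_N^{1/3}$. Then $\Err=O_P(a_N)$.
\end{theorem}

\begin{remark}
The main theorem of \cite{BK} takes $m$ as known. It requires $a_N^{1+2A}/N\to0$, where $A$ is the length of an interval containing all the exponents, and it gives the rates $v_N=o(N/a_N^{1+2A})$. Here $A$ disappears from both the condition and the rate.
\end{remark}

The main result does without any limit for the wavelet variances. Let $a$ be an even integer. For each scale $b\in\{a,2a,4a,\dots\}$ choose a filter $\psi_b$ and set $e(b,p):=\sum_{k=1}^b\psi_b(k)Y_{pb+k}$. The Haar filter, for example, equals $b^{-1/2}$ for $k\le b/2$ and $-b^{-1/2}$ for $k>b/2$. From now on, $S_I(b)$ is the average of $e(b,p)^2$ over the $p$ such that $(pb,(p+1)b]\subset I$. The symbol $\preceq$ denotes the usual order on symmetric matrices.

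\medskip
\noindent{\bf Assumption W$(a,\kappa,\Lambda)$:} There are $\beta_j^*>0$ such that, for every $j$ and every scale $b$, the coefficients $e(b,p)$ with $(pb,(p+1)b]\subset T_j$ form a centered Gaussian vector whose covariance $\Sigma$ satisfies
\[
\beta_j^*b^{\alpha_j^*}R^-\preceq\Sigma\preceq\kappa\,\beta_j^*b^{\alpha_j^*}R^+,
\]
for some correlation matrices $R^\pm$ of operator norm at most $\Lambda$.

\medskip
A stronger condition can be stated without wavelets. For $|\alpha|<1$, let $\Gamma_\alpha$ be the covariance matrix, of the appropriate size, of the standard fractional Gaussian noise (FGN) with Hurst index $(1+\alpha)/2$.

\medskip
\noindent{\bf Assumption G$(a,\kappa)$:} For every $j$, the sums of $Y$ over the intervals $(ia/2,(i+1)a/2]\subset T_j$ form a Gaussian vector with constant mean, whose covariance lies between $\beta_j^*\Gamma_{\alpha_j^*}$ and $\kappa\beta_j^*\Gamma_{\alpha_j^*}$ for some $\beta_j^*>0$.

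\medskip
Assumption G implies Assumption W for the Haar filter, with the same $a$ and $\kappa$. Indeed, by self-similarity the Haar coefficients of an FGN at scale $b$ have covariance $b^\alpha$ times a Toeplitz matrix that does not depend on $b$. Its diagonal is $2^{1-\alpha}-1$ and its entries at lag $p$ are $O(p^{\alpha-3})$. Hence $\Lambda$ is bounded as long as the exponents stay in a compact subset of $(-1,1)$.

Under either assumption the local law of $Y$ may change at every instant. The slope is now measured over a range of scales that grows with the cell. For an integer $n\ge1$, take
\begin{equation}\label{eq:slope}
\ell_0=2an,\qquad \ha(I):=\frac{\log S_I(|I|/n)-\log S_I(a)}{\log(|I|/(an))}.
\end{equation}
For a confidence parameter $t\ge1$, define
\[
\rho:=\frac{at}{\delta^2},\qquad w:=\frac{2\log\kappa}{\delta},\qquad U:=\log\frac\Delta\rho,\qquad x^*:=\rho\,e^{F(w,U)},
\]
where $F(w,U):=wU/(U-w)$ if $U>2w$, and $F(w,U):=U$ otherwise. So $x^*=\Delta$ when $U\le2w$, while for $U>2w>0$,
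\begin{equation}\label{eq:lens}
\frac1{\log(x^*/\rho)}+\frac1{\log(\Delta/\rho)}=\frac\delta{2\log\kappa}.
\end{equation}
The function $F$ is continuous on $[0,\infty)\times\mathbb R$. Bounding its derivatives in each of the two regions gives
\begin{equation}\label{eq:lip}
|F(w,U)-F(w',U')|\le4|w-w'|+|U-U'|.
\end{equation}

\begin{theorem}\label{th:up}
There is a constant $C$, depending only on $\Lambda$, with the following property. Let Assumptions C$(\delta,\Delta)$ and W$(a,\kappa,\Lambda)$ hold with $\delta\le2$ and $U\ge2w+C$. Use (\ref{eq:slope}) with $n=\lceil8\Lambda t/\delta^2\rceil$ and $\theta=\delta/2$, and let $h$ be the largest $2^ian\le\Delta/4$. Then
\[
\Prob(\Err>Cx^*)\le C\,\frac N\Delta\,e^{-t}.
\]
\end{theorem}

This estimator uses neither $m$ nor $\kappa$. The next theorem shows that it cannot be improved, even under the stronger Assumption G.

\begin{theorem}\label{th:low}
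There is an absolute constant $c>0$ with the following property. Let $\delta\le1/4$, $\kappa\ge1$, $t\ge1$ and $a\le\Delta\le N/16$. Then every estimator, even one that knows $m$, satisfies
\[
\sup\,\Prob(\Err\ge cx^*)\ge1-\exp\Big(-c\,\frac N\Delta\,e^{-t}\Big).
\]
The supremum is over the Gaussian models satisfying C$(\delta,\Delta)$ and G$(a,\kappa)$ with exponents in $(0,3/4]$.
\end{theorem}

By (\ref{eq:lip}), multiplying $t$ by a constant changes $x^*$ by a bounded factor. Hence, for $\delta\le1/4$ and $t$ of order $\log(eN/\Delta)$, the minimax error is of order $x^*$ whenever $U\ge2w+C$. If this inequality fails, $x^*$ is of order $\Delta$, and no estimator locates the changes to within a small fraction of their spacing. Three regimes, all with $a$ fixed, illustrate the formula.
\begin{itemize}
\item \emph{Large nuisance.} Let $\delta$ be fixed, $\Delta\asymp N$ and $\kappa=N^\gamma$. For $\gamma<\delta/4$ the minimax rate is
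\[
v_N=N^{(\delta-4\gamma)/(\delta-2\gamma)}.
\]
For $\gamma\ge\delta/4$ no estimator is uniformly consistent.
\item \emph{Many changes.} Let $\delta$ and $\kappa$ be fixed. A spacing of order $\log N$ is necessary and sufficient, and the largest error is of order $\log(eN/\Delta)$.
\item \emph{Small jumps.} Let $\kappa>1$ be fixed and $\Delta\asymp N$. The smallest jump that can be located is asymptotic to $4\log\kappa/\log N$. If $\delta^{-2}=O(\log N)$, the error is of order $\delta^{-2}\kappa^{2/\delta}$.
\end{itemize}

\begin{remark}
Equation (\ref{eq:lens}) has a simple reading. A slope measured on $x$ observations is uncertain by about $\log\kappa/\log(x/\rho)$, the reference slopes are uncertain by about $\log\kappa/\log(\Delta/\rho)$, and the sum must stay below $\delta/2$. If Step 2 is given the true exponents as references, the second term disappears from the proof and the error is $O(\rho e^w)$. For $\kappa=N^\gamma$ this is $N^{2\gamma/\delta}$ instead of $N^{2\gamma/(\delta-2\gamma)}$. Not knowing the exponents therefore costs a power of $N$.
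\end{remark}

When the parameters do not depend on $N$, none of $\delta$, $\Delta$, $\Lambda$ has to be known.

\begin{proposition}\label{pr:fixed}
Let Assumptions C and W hold with $a,\kappa,\Lambda,\delta$ fixed and $\liminf\Delta/N>0$. Use (\ref{eq:slope}) with $n=1$ and $\theta=(\log N)^{-1/2}$, and let $h$ be the largest $2^ia\le N/\log N$. Then $\Err=O_P(1)$.
\end{proposition}

\begin{remark}
The rate $N$ is obtained in \cite{LL} for parametric stationary segments, and in \cite{BWZ} for a change between two fixed marginal laws. For stationary semi-parametric segments, the rate proved in \cite{BG} is below $N^{2/5}$, and failing to reach $N$ is described there as a price of the semi-parametric setting. The results of \cite{KR,CP} concern changes of an ergodic law or of an otherwise smoothly evolving spectrum. None of these works allows the variance and the short-range dynamics to vary arbitrarily inside a segment. Equation (\ref{eq:lens}) and Theorems \ref{th:up} and \ref{th:low} appear to be new.

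Several ingredients are borrowed. The log-log regression of wavelet variances is the tool of \cite{BK}, and two-scale ratios are classical \cite{IL}. Step 1 is a filtered derivative, applied to the Hurst index in \cite{FGB}. Searching for a change in logarithmically many steps is studied in \cite{KLHMB}. The factor $\log(N/\Delta)$ is familiar for changes in the mean \cite{VFLR}. Hiding a difference of exponents in the nuisance part of the model is the idea behind the lower bound of \cite{GRS}.
\end{remark}

\section{Applications}\label{sec:app}

In both examples the Haar filter is used with $a=2$. The number $m$ and the exponents are fixed, consecutive exponents differ, and $k_j^*=[N\tau_j^*]$.

\subsection{Piecewise long memory Gaussian processes}

Take $Y=X$ and $\alpha_j^*=D_j\in(0,1)$, and let $\mathsf B$ denote the backshift operator.

\begin{corollary}
The estimator of Proposition \ref{pr:fixed} attains the rate $N$ in each of the following cases.
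\begin{enumerate}
\item[(a)] On $T_j$, $X$ is stationary Gaussian with spectral density $|\lambda|^{-D_j}f_j^*(\lambda)$, where $f_j^*$ is bounded, and bounded away from zero near the origin.
\item[(b)] On $T_j$, $X=(1-\mathsf B)^{-D_j/2}Z$, where $(Z_k)_{k\in\mathbb Z}$ is centered Gaussian and there are constants $c_\pm>0$ with $c_-\|y\|^2\le\Var\langle y,Z\rangle\le c_+\|y\|^2$ for all $y\in\ell^2(\mathbb Z)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The spectral density of $\Gamma_D$ is comparable to $|\lambda|^{-D}$; see (\ref{eq:fgn}). In case (a) this gives $\|\Sigma\|\le Cb^{D_j}$. By (\ref{eq:haar}), the frequencies $|\lambda|\le\lambda_0/b$, with $\lambda_0$ small, already contribute $cb^{D_j}$ to the common variance $v_b$ of the coefficients. So Assumption W holds with $R^\pm=\Sigma/v_b$.

In case (b), for $y$ supported in $T_j$, $\Var\langle y,X\rangle$ lies between $c_-$ and $c_+$ times $(2\pi)^{-1}\int|\widehat y|^2|1-e^{i\lambda}|^{-D_j}d\lambda$. So Assumption G holds with $\kappa=Cc_+/c_-$.
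\end{proof}

Case (a) contains the class of \cite{BK}, where the rate was below $N^{2/5}$, and $f_j^*$ need not have a limit at zero. Case (b) contains $Z_k=\phi_kZ_{k-1}+\sigma_k\varepsilon_k$ for a Gaussian white noise $\varepsilon$ and arbitrary sequences $|\phi_k|\le\phi<1$ and $\sigma_-\le\sigma_k\le\sigma_+$. One may then take
\[
\frac{c_+}{c_-}=\Big(\frac{\sigma_+}{\sigma_-}\cdot\frac{1+\phi}{1-\phi}\Big)^2.
\]
If this ratio grows with $N$, because of volatility bursts or nearly unit roots, Theorem \ref{th:up} still applies.

\subsection{Piecewise fractional Brownian motions}

Take $Y_k=X_k-X_{k-1}$. Suppose that on $T_j$ these are the increments of
\[
k\mapsto\int_{\mathbb R}\big((k-s)_+^{H_j-1/2}-(-s)_+^{H_j-1/2}\big)\,\sigma_j(s)\,dW_s^{(j)},\qquad H_j\in(0,1).
\]
Here $W^{(j)}$ is a Brownian motion, and $\sigma_j$ is any measurable function with $0<\sup\sigma_j^2\le\kappa\inf\sigma_j^2<\infty$. By the isometry of the Wiener integral, Assumption G$(2,\kappa)$ holds with $\alpha_j^*=2H_j-1$. This proves the following.

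\begin{corollary}
Theorem \ref{th:up} applies to this model. If $\kappa$ is bounded, the estimator of Proposition \ref{pr:fixed} attains the rate $N$ for all values of the $H_j$.
\end{corollary}

Constant functions $\sigma_j$ give the model of \cite{BK}. The restart of the path at each change is harmless, since $Y_{k_j^*}$ is unconstrained. That paper requires $A':=\max H_j-\min H_j<1/2$ and obtains a rate below $N^{2(1-2A')/3}$. The deterioration with $A'$ reported there is therefore not inherent in the problem.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants whose values may change.

\subsection{The search}

\begin{lemma}\label{le:det}
Let Assumption C hold, with $4h\le\Delta$, $x\ge\ell_0/2$ and $2\epsilon\le\theta<\delta-2\epsilon$. Suppose that
\begin{enumerate}
\item[(i)] $|\ha(I)-\alpha^*(I)|\le\epsilon$ for every pure block $I$;
\item[(ii)] $|\ha(I)-\alpha^*(I)|<\delta/2-\epsilon$ for every pure cell $I$ of length $\ell>x$ contained in one of the intervals $(k_j^*-3\ell,k_j^*+3\ell]$, $1\le j\le m$.
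\end{enumerate}
Then $\Err\le4x$.
\end{lemma}

\begin{proof}
Define $p_j$ by $k_j^*\in B_{p_j}$. Since $\Delta\ge4h$, we have $p_{j+1}-p_j\ge4$. Moreover the three blocks before $B_{p_j}$ lie in $T_{j-1}$, and the three blocks after it lie in $T_j$. By (i), $d_{p_j}\ge\delta-2\epsilon>\theta$. If $|p-p_j|\ge2$ for all $j$, then $B_{p-1}\cup B_p\cup B_{p+1}$ is pure and $d_p\le2\epsilon\le\theta$.

Every selected index therefore lies in one of the triples $\{p_j-1,p_j,p_j+1\}$. Selecting it deletes that triple and spares the centers of the others. Hence $\widehat m=m$ and $|\widehat p_j-p_j|\le1$.

Fix $j$. The two reference blocks lie in $T_{j-1}$ and $T_j$. Their slopes are in the same order as $\alpha_{j-1}^*,\alpha_j^*$, and their midpoint is within $\epsilon$ of $(\alpha_{j-1}^*+\alpha_j^*)/2$. So a cell covered by (ii) is labelled left if it lies in $T_{j-1}$, and right if it lies in $T_j$.

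We claim that, for $\ell>x$, the move of length $\ell$ turns $|k-k_j^*|\le2\ell$ into $|k-k_j^*|\le\ell$. The two cells examined lie in $(k_j^*-3\ell,k_j^*+3\ell]$, which contains no other change. There are three cases.
\begin{itemize}
\item If $(k-\ell,k]$ is labelled right, it is not contained in $T_{j-1}$, so $k_j^*\le k$.
\item If both cells are labelled left, $(k,k+\ell]$ is not contained in $T_j$, so $k_j^*>k$.
\item In the remaining case the same reasoning gives $k-\ell<k_j^*\le k+\ell$.
\end{itemize}
The claim follows in each case.

Initially $|k-k_j^*|\le2h$. If $x<h$, let $\ell_*\le2x$ be the smallest cell length exceeding $x$. After the move of length $\ell_*$ the error is at most $\ell_*$, and the later moves add less than $\ell_*$. If $x\ge h$, all the moves together add less than $2h$. In both cases $\Err\le4x$.
\end{proof}

For each $j$ and each $\ell$, condition (ii) involves at most six cells.

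\subsection{Proof of Theorem \ref{th:BK}}

For $I\subset T_j$ and $i\in\{1,2\}$, let $Q_I:=S_I(r_ia_N)/\big(\beta_j^*(r_ia_N)^{\alpha_j^*}\big)-1$. This is a polynomial of degree at most two in a Gaussian vector, so $\Esp Q_I^4\le81(\Esp Q_I^2)^2$ by hypercontractivity \cite[Theorem 5.10]{J}. The Paley--Zygmund inequality gives $\Prob(Q_I^2\ge\frac12\Esp Q_I^2)\ge1/324$.

It follows that, for some $C$ and all large $N$,
\[
\Esp Q_I^2\le Ca_N/|I|\qquad\text{for all pure $I$ with }|I|\ge Ca_N.
\]
Otherwise there would be a subsequence along which $|I_N|/a_N\to\infty$ and $(|I_N|/a_N)\Esp Q_{I_N}^2\to\infty$. Then $\sqrt{|I_N|/a_N}\,Q_{I_N}$ would not be tight, contradicting Assumption T.

For these intervals and $\eta\le1$, Chebyshev's inequality now yields
\[
\Prob\big(|\ha(I)-\alpha^*(I)|>\eta\big)\le\frac{Ca_N}{\eta^2|I|}.
\]
Apply Lemma \ref{le:det} with $\epsilon=\theta/2$ and $x=ya_N$, where $y$ is large. Condition (i) fails with probability at most $CNa_N/(\theta h)^2=O((a_N/N)^{1/6})$. Summing over the dyadic lengths, condition (ii) fails with probability at most $C/y$ for large $N$. \qed

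\subsection{Proofs of Theorem \ref{th:up} and Proposition \ref{pr:fixed}}

Put $\nu:=n/(2\Lambda)$ and $g(z):=e^{-z}-1+z$. The function $g$ is convex, $g(0)=0$, and $g(z)\ge z^2/(2+z)$ for $z\ge0$.

\begin{lemma}\label{le:noise}
Under Assumption W, for every pure cell $I$ and every $z>0$, the slope (\ref{eq:slope}) satisfies
\[
\Prob\Big(|\ha(I)-\alpha^*(I)|>\frac{\log\kappa+2z}{\log(|I|/(an))}\Big)\le4e^{-\nu g(z)}.
\]
\end{lemma}

\begin{proof}
Let $I\subset T_j$, $b\in\{a,|I|/n\}$ and $v=\beta_j^*b^{\alpha_j^*}$. The cell carries $n'\ge n$ coefficients of scale $b$. Assumption W passes to principal submatrices, and eigenvalues are monotone for $\preceq$. Hence $S_I(b)/v$ lies stochastically between $V^-$ and $\kappa V^+$, where
\[
V^\pm=\frac1{n'}\sum_i\lambda_i^\pm\xi_i^2,\qquad0\le\lambda_i^\pm\le\Lambda,\qquad\sum_i\lambda_i^\pm=n',
\]
and the $\xi_i$ are independent standard normal variables. For $s<1/(2\Lambda)$, convexity of $\lambda\mapsto-\log(1-2s\lambda)$ gives
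\[
\Esp e^{sn'V^\pm}\le(1-2s\Lambda)^{-n'/(2\Lambda)}.
\]
Use Markov's inequality with $1-2s\Lambda=e^{-z}$ and with $1-2s\Lambda=e^z$. This gives
\[
\Prob(V^+>e^z)\le e^{-\nu(e^z-1-z)}\le e^{-\nu g(z)},\qquad\Prob(V^-<e^{-z})\le e^{-\nu g(z)}.
\]
Outside an event of probability $4e^{-\nu g(z)}$, we thus have $\log(S_I(b)/v)\in[-z,\log\kappa+z]$ at both scales. Subtracting the two relations proves the lemma.
\end{proof}

Let $4h\le\Delta$ and $z_1,z_2>0$, and define
\[
\epsilon:=\frac{\log\kappa+2z_1}{\log(h/(an))},\qquad x:=an\exp\Big(\frac{\log\kappa+2z_2}{\delta/2-\epsilon}\Big).
\]
Suppose that $2\epsilon\le\theta<\delta-2\epsilon$, so that $\delta/2-\epsilon>\delta/4$. Number the cell lengths exceeding $x$ by $i=0,1,\dots$ in increasing order. The $i$-th one, $\ell$, exceeds $2^ix$. Since $(\log2)/8>1/12$,
\[
(\delta/2-\epsilon)\log\frac\ell{an}>\log\kappa+2\Big(z_2+\frac{i\delta}{12}\Big).
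\]
Lemmas \ref{le:det} and \ref{le:noise} and a union bound give
\begin{equation}\label{eq:master}
\Prob(\Err>4x)\le4\,\frac Nh\,e^{-\nu g(z_1)}+24\,m\sum_{i\ge0}e^{-\nu g(z_2+i\delta/12)}.
\end{equation}

For Theorem \ref{th:up}, take $z_1=z_2=\delta$, and put $w'=w+4$ and $U'=\log(h/(an))$. The ratio $an/\rho$ lies in $[8\Lambda,8\Lambda+4]$ and $\Delta/8<h\le\Delta/4$, so $|U'-U|$ is bounded in terms of $\Lambda$. If the constant in the hypothesis is large enough, then $U'>2w'$. Hence $\epsilon=\delta w'/(2U')<\delta/4$, and $\theta=\delta/2$ is admissible. By (\ref{eq:lip}),
\[
x=an\,e^{F(w',U')}\le Cx^*.
\]
Finally $\nu g(\delta)\ge n\delta^2/(8\Lambda)\ge t$, and by convexity $\nu g(\delta+i\delta/12)\ge t(1+i/12)$. As $m\le N/\Delta$ and $t\ge1$, the right side of (\ref{eq:master}) is at most $C(N/\Delta)e^{-t}$.

For Proposition \ref{pr:fixed}, take $z_1=(\log\log N)^2$. Then $\epsilon=o(\theta)$ and $\theta\to0$, so $\theta$ is admissible for large $N$. The first term of (\ref{eq:master}) tends to zero. For fixed $z_2$ the number $x$ stays bounded. Since $m$ is bounded, the second term tends to zero as $z_2\to\infty$, uniformly in $N$. \qed

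\subsection{Proof of Theorem \ref{th:low}}

Call \emph{piece} an interval $J$ whose length is a power of two. Its orthonormal Haar basis consists of the wavelets of scales $b=2,4,\dots,|J|$ and of the normalized constant, to which the scale $|J|$ is assigned. Write $b_\varphi$ for the scale of a basis element $\varphi$. At most $2|J|/b$ elements have scale $b$.

The next norm equivalence is classical in nature. What matters here is that its constant tends to $1$ with the exponent, because a fixed loss in $\kappa$ would be raised to the power $2/\delta$.

\begin{lemma}\label{le:equiv}
There is an absolute constant $C_1$ with the following property. Let $|\alpha|\le3/4$, let $y$ be supported on one piece or on two adjacent pieces, and let $Q_\alpha(y):=\sum_\varphi b_\varphi^\alpha\langle y,\varphi\rangle^2$, the sum running over their Haar bases. Then
\[
e^{-C_1|\alpha|}Q_\alpha(y)\le y'\Gamma_\alpha y\le e^{C_1|\alpha|}Q_\alpha(y).
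\]
\end{lemma}

\begin{proof}
Let $\|y\|_s^2:=(2\pi)^{-1}\int_{-\pi}^\pi|\widehat y(\lambda)|^2|\lambda|^{-s}d\lambda$. The spectral density $f_\alpha$ of $\Gamma_\alpha$ (see \cite[Proposition 2.1]{Ber}) satisfies
\begin{equation}\label{eq:fgn}
2\pi f_\alpha(\lambda)|\lambda|^\alpha=\Gamma(2+\alpha)\cos\Big(\frac{\pi\alpha}2\Big)\,\frac{4\sin^2(\lambda/2)}{\lambda^2}\Big(1+\sum_{l\ne0}\Big|\frac\lambda{\lambda+2\pi l}\Big|^{2+\alpha}\Big).
\end{equation}
The logarithm of the right side vanishes at $\alpha=0$, and its derivative in $\alpha$ is bounded for $|\alpha|\le3/4$ and $|\lambda|\le\pi$. It therefore suffices to compare $\|y\|_\alpha^2$ with $Q_\alpha(y)$.

Let $|s|\le7/8$. For $|\lambda|\le\pi$, the Haar filter satisfies
\begin{equation}\label{eq:haar}
|\widehat\psi_b(\lambda)|^2=\frac{4\sin^4(b\lambda/4)}{b\sin^2(\lambda/2)}\le Cb\,\chi(b\lambda),\qquad\chi(\mu):=\min(\mu^2,\mu^{-2}).
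\end{equation}
So a combination of the wavelets of scale $b$ in one piece, with coefficient vector $u$, has squared $\|\cdot\|_s$-norm at most
\[
Cb^s\int_{\mathbb R}\chi(\mu)|\mu|^{-s}|\widehat u(\mu)|^2d\mu\le Cb^s\|u\|^2.
\]
The last step uses that $\widehat u$ is $2\pi$-periodic and that the periodization of $\chi(\mu)|\mu|^{-s}$ is bounded. The normalized constant of scale $b$ obeys the same bound, since $|\widehat\varphi(\lambda)|^2\le Cb\min(1,(b\lambda)^{-2})$. Hence the component $y_b$ of $y$ at scale $b$ satisfies $\|y_b\|_s^2\le Cb^s\|y_b\|^2$.

For $\alpha=\pm3/4$ and $b\le b'$, the Cauchy--Schwarz inequality gives
\[
|\langle y_b,y_{b'}\rangle_\alpha|\le\|y_b\|_{\alpha+1/8}\|y_{b'}\|_{\alpha-1/8}\le C(b/b')^{1/16}\,(bb')^{\alpha/2}\|y_b\|\,\|y_{b'}\|.
\]
Summing over dyadic $b,b'$ yields $\|y\|_\alpha^2\le CQ_\alpha(y)$ for these two values of $\alpha$. At $\alpha=0$, equality holds with constant $1$.

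Now use the Stein--Weiss theorem \cite{SW}: a linear map with norms $M_0,M_1$ between two pairs of weighted $L^2$ spaces has norm at most $M_0^{1-\vartheta}M_1^\vartheta$ for the corresponding geometric means of the weights. Applied to the map from Haar coefficients to $\widehat y$, it gives $\|y\|_\alpha^2\le e^{C|\alpha|}Q_\alpha(y)$ for all $|\alpha|\le3/4$.

For the reverse inequality, put $\bar y=\sum_bb^\alpha y_b$, so that $Q_{-\alpha}(\bar y)=Q_\alpha(y)$. Then
\[
Q_\alpha(y)=\langle y,\bar y\rangle\le\|y\|_\alpha\|\bar y\|_{-\alpha}\le e^{C|\alpha|/2}\|y\|_\alpha\,Q_\alpha(y)^{1/2}.\qedhere
\]
\end{proof}

\paragraph{Layout.}
We construct a sequence of length $N'=[2N/a]$. The sample $Y$ is obtained by spreading its $i$-th term evenly over $((i-1)a/2,ia/2]$ and setting any leftover values to zero. Let $K$ be the power of two in $[2\Delta/a,4\Delta/a)$. With an absolute constant $C_2$ fixed in (\ref{eq:aff}), put
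\[
n:=1+\frac t{2C_2\delta^2},\quad U':=\log\frac Kn,\quad w':=\min\big\{(w-8C_1)_+,\,U'_+/2\big\},\quad u':=F(w',U').
\]
Here $n$ need not be an integer. We have $1\le ne^{u'}\le K$. Let $K_0$ be the largest power of two not exceeding $ne^{u'}$. Since $n\asymp t/\delta^2$, $|U'-U|\le C$ and $u'=F((w-8C_1)_+,U')$, inequality (\ref{eq:lip}) gives
\begin{equation}\label{eq:sep}
K_0a\ge cx^*.
\end{equation}

Cut $\{1,\dots,N'\}$ into $q=[N'/(4K)]\ge cN/\Delta$ groups of length $4K$, the last one absorbing the remainder. Each group consists of three consecutive pieces $L,M,R$, of lengths $K,K_0,K$, followed by a buffer of length at least $K$. The groups and the buffers are independent, and each buffer is a segment carrying an FGN of exponent $3\delta$. In each group one of two hypotheses holds:
\[
\mathcal H_0:\ \text{the segments are $L\cup M$ and $R$};\qquad\mathcal H_1:\ \text{the segments are $L$ and $M\cup R$}.
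\]
In the constructions below, the two exponents lie in $[\delta/2,2\delta]$ and differ by $\delta$. So all $2^q$ configurations satisfy Assumption C, and they have the same $m$.

Let $P_0,P_1$ be the two centered Gaussian laws on $L\cup M\cup R$, with covariances $\Sigma_0,\Sigma_1$. Let $\mu_i$ be the ordered eigenvalues of $\Sigma_0^{-1}\Sigma_1$. We choose these laws so that Assumption G holds and
\begin{equation}\label{eq:aff}
\sum_i\log^2\mu_i\le16\,C_2\,n\delta^2.
\end{equation}
The constants obtained below do not depend on $n$, so the definition of $C_2$ is not circular.

\paragraph{Case $w'=0$.}
Here $K_0\le n$. Under each hypothesis, put independent FGNs of exponents $\delta$ and $2\delta$ on the two segments. Assumption G then holds with $\kappa=1$.

The matrices $\Sigma_0,\Sigma_1$ differ only in the rows and columns indexed by $M$. Hence at most $2K_0$ of the $\mu_i$ differ from $1$. By Lemma \ref{le:equiv}, each matrix is within a factor $e^{\pm2C_1\delta}$ of a matrix that is diagonal in the Haar bases. The ratios of the two diagonals are $b_\varphi^\delta$ on $M$ and $1$ elsewhere; order them as $\mu_i^0$. The Courant--Fischer formula gives $|\log\mu_i-\log\mu_i^0|\le4C_1\delta$. Therefore
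\[
\sum_i\log^2\mu_i\le2\sum_b\frac{2K_0}b\,\delta^2\log^2b+4K_0(4C_1\delta)^2\le Cn\delta^2.
\]

\paragraph{Case $w'>0$.}
Put $\omega=\delta w'/2$ and $\eta=2\omega/U'$. Then
\[
\omega\le\log\kappa-4C_1\delta,\qquad\eta\le\delta/2,\qquad\delta-\eta=2\omega/u'.
\]
Attach to each segment an affine function of $z=\log b$:
\[
\begin{array}{c|cc}
&\text{first segment}&\text{second segment}\\\hline
\mathcal H_0&\delta z&-2\omega+2\delta z\\
\mathcal H_1&\omega+(\delta-\eta)z&-\omega+(2\delta-\eta)z
\end{array}
\]
The slopes are the exponents. Each piece $J$ inherits a function $\mathcal L_J^0$ under $\mathcal H_0$ and a function $\mathcal L_J^1$ under $\mathcal H_1$. The difference $\mathcal D_J=\mathcal L_J^1-\mathcal L_J^0$ equals $\omega-\eta z$ on $L$ and on $R$, and $-\omega+(\delta-\eta)z$ on $M$. Let $z_L=z_R=U'$ and $z_M=u'$. Then
\begin{equation}\label{eq:gap}
\big(|\mathcal D_J(z)|-\omega\big)_+\le\delta(z-z_J)_+\quad\text{for }z\ge0,\qquad|J|\le ne^{z_J}.
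\end{equation}

Let $\overline{\mathcal D}_J$ be $\mathcal D_J$ truncated to $[-\omega,\omega]$, and set
\[
V_J^0=\mathcal L_J^0+\tfrac12\overline{\mathcal D}_J,\qquad V_J^1=\mathcal L_J^1-\tfrac12\overline{\mathcal D}_J.
\]
Under $\mathcal H_r$, $r=0,1$, let the Haar coefficients of the three pieces be independent, with variances $\exp V_J^r(\log b_\varphi)$.

Consider a segment whose affine function is $\log\beta+\alpha z$. The variance of a linear form $y$ supported there is within a factor $e^{\pm\omega/2}$ of $\beta Q_\alpha(y)$. By Lemma \ref{le:equiv}, it is within a factor $e^{\pm(\omega/2+2C_1\delta)}$ of $\beta\,y'\Gamma_\alpha y$. Since $e^{\omega+4C_1\delta}\le\kappa$, Assumption G holds.

Moreover $|V_J^1-V_J^0|=(|\mathcal D_J|-\omega)_+$. By (\ref{eq:gap}), with $b$ running over the powers of two,
\[
\sum_i\log^2\mu_i\le2n\delta^2\sum_{J\in\{L,M,R\}}\ \sum_{b>e^{z_J}}\frac{e^{z_J}}b\log^2\frac b{e^{z_J}}\le Cn\delta^2.
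\]
This proves (\ref{eq:aff}) in both cases.

\paragraph{Conclusion.}
The Hellinger affinity of $P_0$ and $P_1$ is
\[
\prod_i\cosh\big(\tfrac12\log\mu_i\big)^{-1/2}\ge\exp\Big(-\frac1{16}\sum_i\log^2\mu_i\Big)\ge e^{-C_2n\delta^2}.
\]
By Le Cam's inequality $\int\min(dP_0,dP_1)\ge\frac12\big(\int\sqrt{dP_0\,dP_1}\big)^2$ \cite[Lemma 2.3]{T}, the Bayes error between $\mathcal H_0$ and $\mathcal H_1$ is at least $\frac14e^{-2C_2n\delta^2}\ge ce^{-t}$.

Choose the $q$ hypotheses independently and uniformly. The posterior law is then a product, so no procedure identifies all of them with probability larger than $(1-ce^{-t})^q$. In each group the two possible positions of the change are $K_0a/2$ observations apart. An estimator with $\Err<K_0a/4$ therefore identifies all the hypotheses. Together with (\ref{eq:sep}) and $q\ge cN/\Delta$, this proves the theorem. \qed

\begin{thebibliography}{99}\small
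\bibitem{BG} J.-M. Bardet, A. Guenaizi, Data-driven semi-parametric detection of multiple changes in long-range dependent processes, Electron. J. Stat. 14 (2020); arXiv:1801.02515.
\bibitem{BK} J.-M. Bardet, I. Kammoun, Detecting abrupt changes of the long-range dependence or the self-similarity of a Gaussian process, arXiv:0712.1456.
\bibitem{BK2} J.-M. Bardet, I. Kammoun, Detecting changes in the fluctuations of a Gaussian process and an application to heartbeat time series, arXiv:0712.1157.
\bibitem{BWZ} S. Ben Hariz, J.J. Wylie, Q. Zhang, Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences, Ann. Statist. 35 (2007) 1802--1826.
\bibitem{Ber} J. Beran, Statistics for Long-Memory Processes, Chapman \& Hall, 1994.
\bibitem{Bib} M. Bibinger, Cusum tests for changes in the Hurst exponent and volatility of fractional Brownian motion, arXiv:1904.04556.
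\bibitem{CP} A. Casini, P. Perron, Change-point analysis of time series with evolutionary spectra, arXiv:2106.02031.
\bibitem{FGB} M. Fhima, A. Guillin, P.R. Bertrand, Fast change point analysis on the Hurst index of piecewise fractional Brownian motion, arXiv:1103.4029.
\bibitem{GRS} L. Giraitis, P.M. Robinson, A. Samarov, Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence, J. Time Ser. Anal. 18 (1997) 49--60.
\bibitem{IL} J. Istas, G. Lang, Quadratic variations and estimation of the local Hölder index of a Gaussian process, Ann. Inst. H. Poincaré Probab. Statist. 33 (1997) 407--436.
\bibitem{J} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{KR} A. Khaleghi, D. Ryabko, Nonparametric multiple change point estimation in highly dependent time series, arXiv:1203.1515.
\bibitem{KLHMB} S. Kovács, H. Li, L. Haubner, A. Munk, P. Bühlmann, Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries, J. Mach. Learn. Res. 25 (2024).
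\bibitem{LL} M. Lavielle, C. Ludeña, The multiple change-points problem for the spectral distribution, Bernoulli 6 (2000) 845--869.
\bibitem{SW} E.M. Stein, G. Weiss, Interpolation of operators with change of measures, Trans. Amer. Math. Soc. 87 (1958) 159--172.
\bibitem{T} A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret, Optimal change-point detection and localization, Ann. Statist. 51 (2023) 1586--1610.
\end{thebibliography}

\end{document}
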